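\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\fn}[1]{\Vert #1\Vert_{\mathrm F}}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{\textsc{\large Asymptotic indistinguishability of estimated and true factors\\
in Large Approximate Factor Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

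\begin{document}
\maketitle

\begin{abstract}
This paper determines when factors extracted from $n$ time series of length $T$ can be treated as
observed by every statistical procedure. We prove that, if $\sqrt T/n\to0$, the entire path of the
Principal Component factors, jointly with any fixed number of series, has asymptotically the same
law in total variation as the path of the true factors, up to the usual rotation. The same holds
for Quasi Maximum Likelihood when $n=O(T)$. When the factors are used jointly with $m$ series,
there are two thresholds. The observed-factor model can be reproduced from the data if
$m\sqrt T/n\to0$. It can be reproduced up to a vanishing change of each idiosyncratic component if
$\sqrt{mT}/n\to0$, which for the whole panel means $T/n\to0$. Both conditions are necessary,
whatever method is used, already with one factor. The idiosyncratic components may be
non-Gaussian, heteroskedastic, and serially and cross-sectionally correlated in an unknown way, and
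the factors follow no parametric model.
\end{abstract}

\section{Introduction}

Most applications of large factor models have two stages. A few factors are extracted from a panel,
and they are then handed to a regression, a test, or a forecasting algorithm that was designed for
observed data (Stock and Watson, 2002; Bernanke et al., 2005). The panel is modeled as
\begin{equation}\label{eq:model}
x_{it}=\lambda_i'F_t+\xi_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
with $r$-dimensional loadings $\lambda_i$ and factors $F_t$, and with idiosyncratic components
$\xi_{it}$ that are weakly dependent over $i$ and $t$. The factors are estimated by Principal
Components (PC) or by Quasi Maximum Likelihood (QML).

The second stage has been justified one procedure at a time. The estimation error in the factors is
negligible under $\sqrt T/n\to0$ for the loadings (Bai, 2003; Bai and Li, 2016) and for linear
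factor-augmented regressions (Bai and Ng, 2006), and under $T^{5/8}/n\to0$ for smooth extremum
estimators (Bai and Ng, 2008). Gon\c calves and Perron (2014) find a least squares bias when
$\sqrt T/n$ has a positive limit. Li et al.\ (2018) use a large panel to estimate the covariance
matrix of a subpanel, and Bai and Ng (2023) allow for weaker loadings. Barigozzi (2023), which is
our starting point, compares the PC and QML loadings, and the Gaussian score and Hessian, with
their observed-factor counterparts. He explains their agreement by a general principle, also
present in Breitung and Tenhofen (2011): a large cross-section makes the factors as good as
observed.

In this paper, we prove that principle and find its exact range. Let $X_I$ collect $m$ of the
series, let $F$ and $\wh F$ be the $T\times r$ matrices of true and estimated factors, and let $H$
be the usual rotation. Our main result bounds the total variation distance between the laws of
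$(X_I,\wh FH^{-1})$ and $(X_I,F)$ (see Theorem \ref{th:main}). For fixed $m$ it vanishes as soon as
$\sqrt T/n\to0$. Hence the condition known for linear regression suffices for every measurable
function of the sample, however irregular. To the best of our knowledge, no result of this kind is
available for approximate factor models.

The theorem does not follow from the accuracy of $\wh F$. The squared error
$\fn{\wh FH^{-1}-F}^2$ is of order $T/n$, which diverges when $n\ll T\ll n^2$. A deterministic shift
of that size in a Gaussian white noise factor would be detected with probability tending to one.
The error is invisible because it is random and almost independent of $X_I$. Our main tool for
showing this is a total variation bound for linear images of non-Gaussian vectors
(Lemma \ref{lem:linear}).

In a second contribution, we let $m$ grow. A split-sample version of PC reproduces the
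observed-factor model whenever $m\sqrt T/n\to0$. Whenever $\sqrt{mT}/n\to0$, it reproduces an
observed-factor model with the correct loadings, the correct factor process, and slightly modified
idiosyncratic components (see Theorem \ref{th:wide}). No method can go beyond either threshold (see
Theorem \ref{th:lower}). In particular, for joint statements on all $n$ loadings the principle
requires $T/n\to0$.

The paper is organized as follows. Section \ref{sec:ass} gives the assumptions and Section
\ref{sec:est} the estimators. Section \ref{sec:main} contains the main result. Section
\ref{sec:wide} introduces the split-sample estimator and Section \ref{sec:lower} gives the lower
bounds. Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Model and Assumptions}\label{sec:ass}

In matrix notation, \eqref{eq:model} reads $X=F\Lambda'+\Xi$, where $X$ and $\Xi$ are $T\times n$
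and $\Lambda$ is $n\times r$. The number $r$ is fixed and known. For a nonrandom set $I$ of $m\ge1$
series, $X_I$ and $\Xi_I$ denote the corresponding columns and $\Lambda_I$ the corresponding rows.
For a set of dates $J$, the subscript $J$ selects rows of $X$, $F$, and $\Xi$. We put
$J_j=\{t:(j-1)T/5<t\le jT/5\}$ for $j=1,\dots,5$.

We write $\Vert\cdot\Vert$ and $\fn{\cdot}$ for the spectral and Frobenius norms, and
$\Vert\cdot\Vert_1$ and $\Vert\cdot\Vert_\infty$ for the largest absolute column and row sums.
Also, $\tv(U,V)=\sup_A|\Pp(U\in A)-\Pp(V\in A)|$. We fix $M\ge10$, $\varrho\in(0,1)$, and a sequence
$\pi_T\to0$ with $\pi_T\ge1/T$. Positive constants $c,C$ depend only on $M$, $\varrho$, $r$, and the
interval $\mathcal S$ of Section \ref{sec:est}, unless stated otherwise. All parameters may change
with $n$ and $T$.

\begin{ass}[\textsc{loadings}]\label{a:load}
For all $i$, $\Vert\lambda_i\Vert\le M$. For some integer $1\le d\le n$, the eigenvalues of
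$\Lambda'\Lambda/d$ lie in $[1/M,M]$.
\end{ass}

The standard case of strong factors is $d=n$. Smaller values give the weaker loadings of Bai and Ng
(2023).

The second stage often involves variables from outside the panel, such as a series to be forecast.
We collect them in a random vector $Y$ of any dimension, possibly empty.

\begin{ass}[\textsc{factors}]\label{a:fac}
(a) With probability at least $1-\pi_T$, the eigenvalues of $F_{J_j}'F_{J_j}/T$ lie in $[1/M,M]$ for
$j=1,\dots,5$.
(b) Given $Y$, the matrix $F$ has a positive $C^2$ density $p(\cdot\mid Y)$ on $\mathbb R^{rT}$ with
$\Vert\nabla^2\log p(\cdot\mid Y)\Vert\le M$.
\end{ass}

Part (a) is a law of large numbers. Part (b) holds for all Gaussian processes with spectral density
bounded away from zero, and for vector autoregressions with Student $t$ or logistic innovations. It
continues to hold if $Y$ is generated from the factors by a Gaussian linear, probit, or logit
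model. Deleting coordinates cannot increase total variation, so $Y$ may also contain unobserved
variables, such as initial conditions, a path of regimes, or a path of volatilities bounded away
from zero. We impose no identifying constraint.

\begin{ass}[\textsc{idiosyncratic component}]\label{a:idio}
(a) $\xi_t=(\xi_{1t},\dots,\xi_{nt})'=\sum_{k\ge0}B_ku_{t-k}$, with $n\times n$ matrices satisfying
$\max(\Vert B_k\Vert_1,\Vert B_k\Vert_\infty)\le M\varrho^k$. The eigenvalues of
$\Omega=\Cov(\vc\Xi')$ are at least $1/M$.
(b) The $u_{it}$ are independent over $i$ and $t$, with mean zero, unit variance, and
$\E u_{it}^4\le M$. Each has a positive $C^2$ density $g$, which may depend on $(i,t)$, such that
$|(\log g)''|\le M$ and $\E\tau(u_{it})^2\le M$, where $\tau(u)=g(u)^{-1}\int_u^\infty yg(y)\,dy$.
\end{ass}

Part (a) is a moving average condition of the type used by Forni et al.\ (2017). It assumes no
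ordering of the series and no zero pattern. It implies
\begin{equation}\label{eq:Gamma}
\max(\Vert\Gamma_h\Vert_1,\Vert\Gamma_h\Vert_\infty,\Vert\Gamma_h\Vert)\le C\varrho^{|h|},\qquad
\Vert\Omega\Vert\le C,\qquad\text{where }\Gamma_h=\E[\xi_t\xi_{t-h}'].
\end{equation}
In part (b), $\tau$ is the Stein kernel of $g$ (Stein, 1986), which equals one for the standard
normal. The condition covers the logistic law, finite normal mixtures, and the Student $t$ with
more than four degrees of freedom, so skewness and heavy tails are allowed.

\begin{ass}[\textsc{independence}]\label{a:ind}
The innovations $\{u_{it}\}$ are independent of $(F,Y)$.
\end{ass}

The procedure-specific results cited above need neither densities nor a linear representation. We
place smoothness on the model so that none is needed on the procedure.

\section{Principal Components and Quasi Maximum Likelihood}\label{sec:est}

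Both estimators of the factors, and the corresponding rotations, have the form
\begin{equation}\label{eq:Fhat}
\wh F=X\wh\Psi^{-1}\wh\Lambda(\wh\Lambda'\wh\Psi^{-1}\wh\Lambda)^{-1},\qquad
H=\Lambda'\wh\Psi^{-1}\wh\Lambda(\wh\Lambda'\wh\Psi^{-1}\wh\Lambda)^{-1}.
\end{equation}
The inverse of a singular matrix is set to zero. Let $S=X'X/T$. For PC, $\wh\Psi=I_n$ and the
columns of $\wh\Lambda$ are the $r$ leading unit eigenvectors of $S$ times the square roots of their
eigenvalues. For QML, $(\wh\Lambda,\wh\Psi)$ is any maximizer of
\[
-\log\det(LL'+\Psi)-\tr\{S(LL'+\Psi)^{-1}\}
\]
over $L\in\mathbb R^{n\times r}$ and $\Psi=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. As in
Bai and Li (2016), each $\sigma_i$ is restricted to a fixed compact interval
$\mathcal S\subset(0,\infty)$.

For PC put $\Psi_0=I_n$. For QML let $\sigma_{0i}$ be the point of $\mathcal S$ closest to
$(\E\xi_{it}^2)^{1/2}$ and put $\Psi_0=\operatorname{diag}(\sigma_{0i}^2)$. Let $Z$ be a $T\times r$
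standard normal matrix independent of everything else. For $\kappa\ge0$ define
\begin{equation}\label{eq:eta}
\begin{aligned}
W&=\Psi_0^{-1}\Lambda(\Lambda'\Psi_0^{-1}\Lambda)^{-1},&
\eta&=\Xi W+\sqrt\kappa\,Z(\Lambda'\Lambda)^{-1/2},\\
\Xi_I^\kappa&=\Xi_I-\eta\Lambda_I',&
X_I^\kappa&=F\Lambda_I'+\Xi_I^\kappa .
\end{aligned}
\end{equation}
Until Section \ref{sec:wide} we use only $\kappa=0$. The panel $X_I^\kappa$ follows a factor model
with the true factors and loadings. Its idiosyncratic component is a linear process independent of
$(F,Y)$. Since $\Vert W\Vert\le Cd^{-1/2}$ and the rows of $W$ have norm at most $C/d$,
\eqref{eq:Gamma} gives
\begin{equation}\label{eq:close}
|\Cov(\xi^\kappa_{it},\xi^\kappa_{js})-\Cov(\xi_{it},\xi_{js})|\le C(1+\kappa)\varrho^{|t-s|}/d .
\end{equation}

\section{Estimated and true factors are asymptotically indistinguishable}\label{sec:main}

\begin{theorem}\label{th:main}
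Let Assumptions \ref{a:load} through \ref{a:ind} hold. Let $\wh F$ be the PC estimator, or let it be
the QML estimator and assume $n\le MT$. Put
\[
\rho=\frac{\sqrt m\,(n+T)}{d\sqrt T}.
\]
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n$, $T$, $d$, and $I$,
\begin{align*}
\text{(a)}\quad&\tv\big((X_I,\wh FH^{-1},Y),(X_I^0,F,Y)\big)\le\varepsilon+\pi_T+C_\varepsilon\rho;\\
\text{(b)}\quad&\tv\big((X_I,\wh FH^{-1},Y),(X_I,F,Y)\big)\le\varepsilon+\pi_T+C_\varepsilon\rho+Cm\sqrt T/d .
\end{align*}
\end{theorem}

With strong factors, $\rho=\sqrt{mT}/n+\sqrt{m/T}$. The next statement is therefore immediate from
part (b).

\begin{cor}\label{cor:transfer}
Under the conditions of Theorem \ref{th:main}, let $d=n$, $m/T\to0$, and $m\sqrt T/n\to0$. Then
\[
\sup_\varphi\ \tv\big(\varphi(X_I,\wh FH^{-1},Y),\varphi(X_I,F,Y)\big)\to0,
\]
where the supremum is over all measurable, possibly randomized, maps $\varphi$. The convergence is
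uniform over the models allowed by the assumptions.
\end{cor}

Suppose that $\varphi$ is unchanged when the factors are multiplied by an invertible matrix. Then
$H$ disappears, and the feasible statistic $\varphi(X_I,\wh F,Y)$ inherits the whole limit theory of
the observed-factor one. Tests keep their size and power, confidence sets for parameters keep their
coverage, and estimators keep their risk under every bounded loss. This covers, for example,
quantile regression, rank tests, break date estimation, and inference after a data-driven
specification search.

Part (a) has the wider range. It is the relevant statement for procedures that treat the
idiosyncratic dependence as a nuisance, since by \eqref{eq:close} the data then look like a sample
from a neighboring observed-factor model with the same common component.

\begin{rem}
Let $b(x,F)$ be a regression estimator with $b(x,FH)=H^{-1}b(x,F)$, and let $x_i$ be the $i$th
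column of $X$. By Corollary \ref{cor:transfer}, $\sqrt T\{Hb(x_i,\wh F)-\lambda_i\}$ has the limit
law of $\sqrt T\{b(x_i,F)-\lambda_i\}$. Least squares on PC factors gives back the limit theory of
the PC loadings. But $b$ may also be an equivariant version of the adaptive estimators of Hannan
(1963) or Bickel (1982). Any gain they offer over least squares, under serial correlation or
non-normality, is thus available with latent factors.
\end{rem}

\begin{rem}
Theorem \ref{th:main} compares laws. It concerns inference on the loadings, on the factor process,
and on the relation between factors and observables. It does not remove the error of order
$d^{-1/2}$ in the realized value of a given $F_t$.
\end{rem}

\section{Wide panels}\label{sec:wide}

When $d=n$ and $n\gg T$, the term $\sqrt{m/T}$ in $\rho$ can dominate. It arises because the PC
weights are applied to the same observations from which they are computed. We remove it with
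instrumental variables, using loadings estimated on one subsample as instruments for those
estimated on another. Jegadeesh et al.\ (2019) use this device for risk premia.

Let $\wh F$ be the PC estimator, let $W$ be the corresponding matrix in \eqref{eq:eta}, and put
$L_j=X_{J_j}'\wh F_{J_j}/T$. Let $j(t)=5$ for $t\le T/2$ and $j(t)=1$ otherwise. With $x_t'$ and
$Z_t'$ the $t$th rows of $X$ and $Z$, define
\begin{equation}\label{eq:IV}
\wt F_t=(L_{j(t)}'L_3)^{-1}L_{j(t)}'x_t+\sqrt\kappa\,(L_3'L_3)^{-1/2}Z_t,\qquad
\wt H=(L_3'W)^{-1}.
\end{equation}
The simulated term has variance of order $\kappa/n$, and $\kappa$ may diverge arbitrarily slowly.

\begin{theorem}\label{th:wide}
Let Assumptions \ref{a:load} through \ref{a:ind} hold with $d=n$. Let $n,T,\kappa\to\infty$ with
$\log n=o(T)$, and let $1\le m\le n$.
\begin{itemize}
\item[(a)] If $\kappa\sqrt{mT}/n\to0$, then
$\tv\big((X_I,\wt F\wt H^{-1},Y),(X_I^\kappa,F,Y)\big)\to0$.
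\item[(b)] If $\kappa m\sqrt T/n\to0$, then $\tv\big((X_I,\wt F\wt H^{-1},Y),(X_I,F,Y)\big)\to0$.
\end{itemize}
\end{theorem}

With a suitable $\kappa$, part (a) covers the whole panel whenever $T/n\to0$. In that case, each
idiosyncratic covariance changes by $O(\kappa/n)$, and their row sums change by $O(\kappa)$.

\section{The two thresholds are sharp}\label{sec:lower}

We now allow any randomized map $\mathcal K$ that turns $X$ into a $T\times m$ matrix and an
$r$-dimensional subspace of $\mathbb R^T$. The map may alter the series, and it need only imitate the
column space $\col F$. Let $\Theta$ be the set of models satisfying Assumptions \ref{a:load} through
\ref{a:ind} for given $(n,T,d)$ and empty $Y$. Define
\begin{align*}
\delta_{\rm full}&=\inf_{\mathcal K}\sup_\Theta\ \tv\big(\mathcal K(X),(X_I,\col F)\big),\\
\delta_{\rm com}&=\inf_{\mathcal K}\sup_\Theta\inf_E\ \tv\big(\mathcal K(X),(F\Lambda_I'+E,\col F)\big).
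\end{align*}
The first is the deficiency of Le Cam (1964), up to normalization. In the second, $E$ ranges over
all zero-mean $T\times m$ matrices independent of $F$ whose columns have covariance matrices of norm
at most $M_0$. Thus $\delta_{\rm com}$ asks only for the right common component, and it leaves the
cross-sectional dependence of $E$ free. We fix $M_0$ so large that $E=\Xi_I^\kappa$ qualifies for
$\kappa\le d$, which is possible by \eqref{eq:close}.

\begin{theorem}\label{th:lower}
Let $r=1$ and $2\le m\le d$. For all large $T$, with constants that may also depend on $M_0$,
\[
\text{(a)}\quad\delta_{\rm full}\ge c\min\Big(1,\frac{m\sqrt T}d\Big);\qquad
\text{(b)}\quad\delta_{\rm com}\ge c\min\Big(1,\frac{\sqrt{mT}}d\Big)-\frac CT .
\]
\end{theorem}

The proof uses only Gaussian data that are independent over time. It quantifies the familiar fact
that an approximate factor structure is identified only in the limit $n\to\infty$ (Chamberlain and
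Rothschild, 1983).

\begin{cor}\label{cor:iff}
Let $r=1$, $2\le m\le d$, and $n,T\to\infty$. Assume either that $d=n$ and $\log n=o(T)$, or that
$n=O(T)$. Then
\[
\delta_{\rm full}\to0\iff m\sqrt T/d\to0,\qquad\qquad
\delta_{\rm com}\to0\iff\sqrt{mT}/d\to0 .
\]
Both conditions are sufficient for every $r$. When $n=O(T)$, ordinary PC and QML attain both
thresholds.
\end{cor}

For fixed $m$ and strong factors, both conditions reduce to $\sqrt T/n\to0$. For fixed $m$,
$T\asymp n$, and $d\asymp n^\alpha$, they reduce to $\alpha>1/2$, the exponent that appears in Bai
and Ng (2023).

\section{Concluding remarks}\label{sec:conc}

Under our assumptions, the two-stage use of estimated factors needs no separate justification for
each second stage. What matters is how many series the second stage uses, and whether the
idiosyncratic law is of interest. With strong factors, the admissible number of series is
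$o(n/\sqrt T)$ if it is, and $o(n^2/T)$ if it is not.

These thresholds refer to the approximate factor model, and they could move if the idiosyncratic
dependence were restricted. We have not treated QML with $n\gg T$, nonlinear idiosyncratic dynamics,
or lower bounds for $r>1$.

\section*{References}
{\small\parindent0pt\parskip2pt
Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71.

Bai, J. and K. Li (2016). Maximum likelihood estimation and inference for approximate factor models
of high dimension. \emph{Review of Economics and Statistics} 98.

Bai, J. and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for
factor-augmented regressions. \emph{Econometrica} 74.

Bai, J. and S. Ng (2008). Extremum estimation when the predictors are estimated from large panels.
\emph{Annals of Economics and Finance} 9.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. arXiv:2109.03773.

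Barigozzi, M. (2023). Asymptotic equivalence of principal components and quasi maximum likelihood
estimators in large approximate factor models. arXiv:2307.09864.

Bernanke, B. S., J. Boivin, and P. Eliasz (2005). Measuring the effects of monetary policy: a
factor-augmented vector autoregressive (FAVAR) approach. \emph{Quarterly Journal of Economics} 120.

Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10.

Breitung, J. and J. Tenhofen (2011). GLS estimation of dynamic factor models. \emph{Journal of the
American Statistical Association} 106.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on
large asset markets. \emph{Econometrica} 51.

Forni, M., M. Hallin, M. Lippi, and P. Zaffaroni (2017). Dynamic factor models with
infinite-dimensional factor space: asymptotic analysis. \emph{Journal of Econometrics} 199.

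Gon\c calves, S. and B. Perron (2014). Bootstrapping factor-augmented regression models.
\emph{Journal of Econometrics} 182.

Hannan, E. J. (1963). Regression for time series. In M. Rosenblatt (Ed.), \emph{Time Series
Analysis}. Wiley.

Jegadeesh, N., J. Noh, K. Pukthuanthong, R. Roll, and J. Wang (2019). Empirical tests of asset
pricing models with individual assets. \emph{Journal of Financial Economics} 133.

Lata\l a, R. (2005). Some estimates of norms of random matrices. \emph{Proceedings of the American
Mathematical Society} 133.

Lawley, D. N. and A. E. Maxwell (1971). \emph{Factor Analysis as a Statistical Method}. Butterworths.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics} 35.

Li, Q., G. Cheng, J. Fan, and Y. Wang (2018). Embracing the blessing of dimensionality in factor
models. \emph{Journal of the American Statistical Association} 113.

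Stein, C. (1986). \emph{Approximate Computation of Expectations}. IMS.

Stock, J. H. and M. W. Watson (2002). Forecasting using principal components from a large number of
predictors. \emph{Journal of the American Statistical Association} 97.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric
and Functional Analysis} 6.\par}

\appendix
\numberwithin{equation}{section}

\section{Proof of main results}

We identify a matrix that has $T$ rows with the vector of its stacked rows. Three standard facts
are used throughout.

First, Lata\l a (2005) shows that a $T\times n$ matrix $U$ with independent zero-mean entries of unit
variance and fourth moment at most $M$ satisfies $\E\Vert U\Vert\le C\sqrt{n+T}$. Since
$\Xi=\sum_kU_kB_k'$ for matrices $U_k$ of this kind,
\begin{equation}\label{eq:latala}
\E\Vert\Xi\Vert\le C\sqrt{n+T}.
\end{equation}
Second, $\Var(u'Au)\le C\fn A^2$ for a vector $u$ of innovations. Since $\Vert\Omega\Vert\le C$, the
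vector $\xi=\vc\Xi'$ satisfies
\begin{equation}\label{eq:quad}
\Var(\xi'A\xi)\le C\fn A^2\qquad\text{for every nonrandom }A .
\end{equation}
Third, total variation is lower semicontinuous under weak convergence. We apply Lemmas
\ref{lem:linear} and \ref{lem:shift} with the moving average truncated at a lag so large that
Assumption \ref{a:idio} holds with $2M$. The resulting bounds do not depend on that lag and compare
continuous functions of $(F,\Xi,Z)$, so they hold without truncation. Both lemmas are applied
conditionally on $Y$, and their bounds do not depend on $Y$.

\subsection{Proof of Theorem \ref{th:main}}

Consider the set $\mathcal G_K$ of Proposition \ref{prop:rem}. In the QML case, \eqref{eq:quad} and
$\E\xi_{it}^2\ge1/M$ show that the sum in \eqref{eq:varcond} has expectation at most $Cn/T\le C$.
Together with \eqref{eq:latala} and Markov's inequality, this lets us choose $K$, depending on
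$\varepsilon$, with
\begin{equation}\label{eq:bad}
\Pp\{(F,\Xi)\notin\mathcal G_K\}\le\varepsilon+\pi_T .
\end{equation}
In the proof of part (a), constants may depend on $K$. We may assume that $\rho$ is below a small
constant, since otherwise there is nothing to prove. Then $\gamma=(n+T)/(dT)=\rho/\sqrt{mT}$ is
small. So is $m/d$, because $\rho^2\ge4mn/d^2\ge4m/d$.

By Proposition \ref{prop:rem}, on $\mathcal G_K$ we have $\wh FH^{-1}=F+\Xi W+R(F,\Xi)$, where
$\fn R\le C\gamma\sqrt T$ and $R$ is $C\gamma$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map
from a subset of a Euclidean space into another Euclidean space extends to the whole space with the
same constant. Extend $R$, and project the extension on the ball of radius $C\gamma\sqrt T$. This
gives a map $\bar R$ that satisfies both bounds everywhere and equals $R$ on $\mathcal G_K$.

Take $\kappa=0$, and let $U$ stack $F$ and the innovations. By Proposition \ref{prop:lin},
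$(F+\eta,\Xi_I^0)=\mathsf A_1U$, where $\mathsf A_1$ has a right inverse $\mathsf A_1^+$ of norm at
most $C$. The linear map $\mathsf J:R\mapsto(R,-R\Lambda_I')$ has norm at most $C\sqrt m$. On
$\mathcal G_K$,
\[
\big(\wh FH^{-1},\,X_I-\wh FH^{-1}\Lambda_I'\big)=\mathsf A_1\{U+v(U)\},\qquad
v(U)=\mathsf A_1^+\mathsf J\bar R(F,\Xi).
\]
The linear map $U\mapsto(F,\Xi)$ has bounded norm. Hence $v$ is bounded by $C\rho$ and is
$(C\rho/\sqrt T)$-Lipschitz. Its values lie in a subspace of dimension $rT$. Lemma \ref{lem:shift}
gives $\tv(U+v(U),U)\le C\rho$. By \eqref{eq:bad} and Proposition \ref{prop:lin}(a),
\[
\tv\big((\wh FH^{-1},X_I-\wh FH^{-1}\Lambda_I',Y),(F,\Xi_I^0,Y)\big)
\le\varepsilon+\pi_T+C\rho+C\sqrt{mT}/d .
\]
Since $\sqrt{mT}/d\le\rho$, applying $(G,E)\mapsto(G\Lambda_I'+E,G)$ proves part (a). Both $\Xi_I^0$
and $\Xi_I$ are independent of $(F,Y)$, so Proposition \ref{prop:lin}(b) gives part (b). \hfill$\Box$

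\subsection{Proof of Theorem \ref{th:wide}}

In both parts $T=o(n^2)$. Multiplying $\wh F$ on the right by an invertible matrix does not change
the law of $\wt F\wt H^{-1}$ given $(F,\Xi,Y)$. We may therefore compute the $L_j$ from
$G=\wh FH^{-1}$. By Proposition \ref{prop:rem} and $\E\fn{\Xi W}^2\le CT/n$,
\begin{equation}\label{eq:GF}
\fn{G-F}=O_\Pp(\sqrt{T/n}+T^{-1/2}).
\end{equation}
Here $W=\Lambda(\Lambda'\Lambda)^{-1}$, so $\Pi=I_n-\Lambda W'$ is an orthogonal projector. Write
\[
L_j=\Lambda K_j+D_j,\qquad K_j=W'L_j,\qquad D_j=\Pi\Xi_{J_j}'G_{J_j}/T .
\]
By \eqref{eq:GF}, $K_j=F_{J_j}'F_{J_j}/T+o_\Pp(1)$, so $K_j$ and $K_j^{-1}$ are $O_\Pp(1)$. Note that
$\wt H^{-1}=K_3'$.

Let $J$ be a set of dates at distance at least $T/5$ from $J_j$. We claim that
\begin{equation}\label{eq:cross}
\fn{\Xi_JD_j}=O_\Pp(\sqrt n).
\end{equation}
Put $N=\Xi_J\Pi\Xi_{J_j}'$. For a nonrandom vector $a$, each entry of $Na$ has variance at most
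$Cn\Vert a\Vert^2$ by \eqref{eq:quad}. By \eqref{eq:Gamma} and $\log n=o(T)$, its mean is at most
$Cn\varrho^{T/5}\Vert a\Vert=o(\Vert a\Vert)$ in absolute value. Thus
$\E\Vert Na\Vert^2\le CnT\Vert a\Vert^2$. Since $F$ is independent of $N$, both $\fn{NF_{J_j}}$ and
$\fn N$ are $O_\Pp(T\sqrt n)$. Moreover, $\Vert N\Vert\,\fn{G-F}=O_\Pp(T\sqrt n)$. For $T\le n$ this
follows from the bound on $\fn N$ and \eqref{eq:GF}. For $T>n$ it follows from
$\Vert N\Vert\le\Vert\Xi\Vert^2=O_\Pp(T)$, \eqref{eq:GF}, and $T=o(n^2)$. As $\Xi_JD_j=NG_{J_j}/T$,
the claim is proved.

Let $j\in\{1,5\}$ and $J=\{t:j(t)=j\}$. The first term of \eqref{eq:IV} contributes to the rows $J$
of $\wt F\wt H^{-1}$ the matrix
\[
X_JL_j(L_3'L_j)^{-1}K_3'
=\{F_J+\Xi_JW+\Xi_JD_j(\Lambda'\Lambda K_j)^{-1}\}(I_r+E_j)^{-1},
\]
where $E_j=(K_3')^{-1}D_3'D_j(\Lambda'\Lambda K_j)^{-1}$. Applying \eqref{eq:cross} to $J_3$ gives
$D_3'D_j=G_{J_3}'\Xi_{J_3}D_j/T=O_\Pp(\sqrt{n/T})$, so $E_j=O_\Pp(1/\sqrt{nT})$. Applying it also to
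$J$, we find that the mean of $\wt F\wt H^{-1}$ given $(F,\Xi,Y)$ is
\[
F+\Xi W+\wt R,\qquad\fn{\wt R}=O_\Pp(n^{-1/2}).
\]
Given $(F,\Xi,Y)$, the rows of $\wt F\wt H^{-1}$ are independent and normal, with covariance
\[
\kappa K_3(L_3'L_3)^{-1}K_3'=\kappa\{\Lambda'\Lambda+(K_3')^{-1}D_3'D_3K_3^{-1}\}^{-1}.
\]
By \eqref{eq:latala}, $\Vert D_3\Vert^2=O_\Pp(1+n/T)$. This covariance therefore equals
$\kappa(\Lambda'\Lambda)^{-1}$ up to a relative error $O_\Pp(1/n+1/T)$. By Pinsker's inequality for
normal laws, the conditional total variation distance between $\wt F\wt H^{-1}$ and $F+\eta$ is
\[
O_\Pp(\kappa^{-1/2}+\sqrt T/n+T^{-1/2})=o_\Pp(1).
\]
It is at most one, so its expectation vanishes, and
$\tv((X_I,\wt F\wt H^{-1},Y),(X_I,F+\eta,Y))\to0$. Finally, $X_I=(F+\eta)\Lambda_I'+\Xi_I^\kappa$, so
both parts follow from Proposition \ref{prop:lin}. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:lower}}

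Let $I=\{1,\dots,m\}$, and let $\iota\in\mathbb R^n$ have its first $d$ entries equal to one and the
others equal to zero. All models below have Gaussian white noise factors, Gaussian innovations,
$B_0=\Gamma_0^{1/2}$, and $B_k=0$ for $k\ge1$.

For part (a), take $\Lambda=\iota$. In one model, $\Var F_t=1+1/d$ and $\Gamma_0=I_n$. In the other,
$\Var F_t=1$ and $\Gamma_0=I_n+\iota\iota'/d$. Both belong to $\Theta$ for large $T$, and they give
the same law of $X$. So $2\delta_{\rm full}$ is at least the total variation distance between the two
laws of $(X_I,\col F)$. Let $P_F$ be the projector on $\col F$. The statistic
$\Vert(I_T-P_F)X_I1_m\Vert^2/m$ is distributed as $\chi^2_k$ in the first model and as
$(1+m/d)\chi_k^2$ in the second, where $k=T-1$. The $\chi_k^2$ density is at least $c/\sqrt k$ on
$[k-\sqrt k/2,k]$. Hence
\[
2\delta_{\rm full}\ge\Pp\{k/(1+m/d)<\chi_k^2\le k\}\ge c\min(1,m\sqrt T/d).
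\]

For part (b), we may discard one series and take $m$ even. Let
$s=(s_1,-s_1,\dots,s_{m/2},-s_{m/2})'$ with $s_j=\pm1$, padded with zeros when viewed in
$\mathbb R^n$. Consider
\[
\Var F_t=1,\qquad\Lambda_s=\iota+s/(4d),\qquad\Gamma_0=I_n+\iota\iota'-\Lambda_s\Lambda_s' .
\]
We have $\Vert\Gamma_0-I_n\Vert_\infty\le9/16$. Thus $\Gamma_0\succeq(7/16)I_n$, and the binomial
series gives $\Vert\Gamma_0^{1/2}\Vert_\infty\le2$. These models belong to $\Theta$, and the law of
$X$ does not depend on $s$.

Let $\mathcal K$ have error less than $\delta$ in the definition of $\delta_{\rm com}$, with matrices
$E=E_s$. Draw the signs $s_j$ independently and uniformly. To a matrix $X^*$ and a line in
$\mathbb R^T$, associate the vector $X^{*\prime}f$, where $f$ is a unit vector on the line, signed so
that the first entry of $X^{*\prime}f$ is nonnegative. Let $a$ be the vector associated with
$\mathcal K(X)$. It is independent of $s$. The vector associated with the target equals, up to sign,
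\[
\bar a=\Vert F\Vert\{1_m+s/(4d)\}+e,\qquad e=E_s'F/\Vert F\Vert .
\]
Given $s$, the vector $e$ is symmetrically distributed and $\E e_i^2\le M_0$. Outside an event of
probability $C/T$, we have $\Vert F\Vert\ge\sqrt T/2$ and $|e_1|\le\sqrt T/4$, and then the sign is
positive. Put $\epsilon=\delta+C/T$, so that $\tv((s,a),(s,\bar a))\le\epsilon$.

Let $\nu$ be the law of $s'a$, which is symmetric, and let $\mu=m\sqrt T/(8d)$. Since
$s'\bar a=m\Vert F\Vert/(4d)+s'e$, for every real $z$,
\[
\Pp(s'\bar a\ge\mu+z)\ge\Pp(s'e\ge z)-\epsilon=\Pp(s'e\le-z)-\epsilon
\ge\Pp(s'\bar a\le\mu-z)-2\epsilon .
\]
Passing from $\bar a$ to $a$ and using the symmetry of $\nu$, we obtain
\begin{equation}\label{eq:anti}
\nu[z-\mu,z+\mu)\le4\epsilon\qquad\text{for every }z .
\end{equation}
On the other hand, given $a$, the variable $s'a$ has mean zero and variance
$V(a)=\sum_j(a_{2j-1}-a_{2j})^2$. Also, $\E V(\bar a)\le v^2$, where $v^2=Cm(1+T/d^2)$. By Markov's
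inequality, $\Pp\{V(a)>8v^2\}\le1/8+\epsilon$. Chebyshev's inequality then gives
$\nu[-8v,8v]\ge3/4-\epsilon$. Covering this interval and using \eqref{eq:anti}, we get
$3/4-\epsilon\le4\epsilon(8v/\mu+1)$. Therefore
$\epsilon\ge c\min(1,\mu/v)\ge c\min(1,\sqrt{mT}/d)$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:iff}}

Necessity is Theorem \ref{th:lower}. If $n=O(T)$, then $\rho\asymp\sqrt{mT}/d$, and we apply Theorem
\ref{th:main} to $\mathcal K(X)=(X_I,\col\wh F)$, enlarging $M$ if necessary. If $d=n$, we apply
Theorem \ref{th:wide} to $\mathcal K(X)=(X_I,\col\wt F)$, with $\kappa$ equal to the inverse square
root of the quantity assumed to vanish. That theorem holds along every sequence of models, and hence
uniformly over $\Theta$. \hfill$\Box$

\section{Auxiliary propositions}

\begin{prop}\label{prop:lin}
Let Assumptions \ref{a:load} through \ref{a:ind} hold and put $\omega=(1+\kappa)/d$. Suppose that
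$\kappa\ge1$, or that $\kappa=0$ and $m/d$ is below a small constant. Then
\[
\text{(a)}\quad\tv\big((F+\eta,\Xi_I^\kappa,Y),(F,\Xi_I^\kappa,Y)\big)\le C\omega\sqrt{mT};\qquad
\text{(b)}\quad\tv(\Xi_I^\kappa,\Xi_I)\le C\omega m\sqrt T .
\]
Moreover, if $\omega\le1$, the linear map $\mathsf A_1$ from $(F,u,Z)$ to $(F+\eta,\Xi_I^\kappa)$
satisfies $\mathsf A_1\mathsf A_1'\succeq cI$.
\end{prop}

\begin{proof}
We may assume $\omega\le1$. Let $\zeta$ stack the innovations and the entries of $Z$. Write
$\Xi_I=\mathsf S\zeta$ and $\eta=\mathsf N\zeta$. With $\mathsf L=I_T\otimes\Lambda_I$, we have
$\Xi_I^\kappa=(\mathsf S-\mathsf{LN})\zeta$ and $\Vert\mathsf L\Vert\le M\sqrt m$. We first record that
\begin{equation}\label{eq:four}
\Vert\mathsf N\Vert^2\le C\omega,\qquad\fn{\mathsf{NN}'}\le C\omega\sqrt T,\qquad
\fn{\mathsf{SN}'}\le C\sqrt{mT}/d,
\end{equation}
and that each column of $\mathsf N$ belonging to an innovation has norm at most $C/d$. The first two
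bounds hold because $\mathsf{NN}'=\Cov(\eta)$ has size $rT$ and $\Vert W\Vert^2\le C/d$. The $(t,s)$
block of $\mathsf{SN}'$ consists of the rows $I$ of $\Gamma_{t-s}W$, whose entries are at most
$C\varrho^{|t-s|}/d$ in absolute value by \eqref{eq:Gamma}. This gives the third bound. The column
belonging to $u_{js}$ stacks the $j$th columns of $W'B_{t-s}$ for $t\ge s$, which have norm at most
$C\varrho^{t-s}/d$.

Next, let $a\in\mathbb R^{mT}$, let $\bar a\in\mathbb R^{nT}$ be $a$ padded with zeros, and put
$b=\bar a-(I_T\otimes W)\mathsf L'a$. Then
\[
\Vert(\mathsf S-\mathsf{LN})'a\Vert^2\ge c\{\Vert b\Vert^2+\kappa\Vert\mathsf L'a\Vert^2/d\},\qquad
\Vert a\Vert\le\Vert b\Vert+Cd^{-1/2}\Vert\mathsf L'a\Vert .
\]
If $\kappa\ge1$, these give $\Vert(\mathsf S-\mathsf{LN})'a\Vert\ge c\Vert a\Vert$. If $m/d$ is small,
then $\Vert b\Vert\ge\Vert a\Vert/2$, with the same conclusion.

For part (a), apply Lemma \ref{lem:linear} to $U=(F,\zeta)$ and
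\[
\mathsf A_s=\mathsf A+s\mathsf B=\begin{pmatrix}I_{rT}&s\mathsf N\\0&\mathsf S-\mathsf{LN}\end{pmatrix}.
\]
By the last paragraph and $\Vert\mathsf N\Vert\le C$, we have $\mathsf A_s\mathsf A_s'\succeq cI$ for
all $s\in[0,1]$. By \eqref{eq:four},
$\fn{\mathsf{BA}'}\le\fn{\mathsf{NS}'}+\Vert\mathsf L\Vert\,\fn{\mathsf{NN}'}\le C\omega\sqrt{mT}$ and
$\fn{\mathsf{BB}'}\le C\omega\sqrt T$. Also, $k=(r+m)T$ and $\beta\le C/d$. This proves part (a) and
the last assertion.

For part (b), we may assume that $m\omega$ is small, so that $\Vert\mathsf{LN}\Vert$ is small. Apply
Lemma \ref{lem:linear} to $U=\zeta$, $\mathsf A=\mathsf S$, and $\mathsf B=-\mathsf{LN}$. Since
$\mathsf{SS}'\succeq cI$, again $\mathsf A_s\mathsf A_s'\succeq cI$. Now
$\fn{\mathsf{BA}'}\le Cm\sqrt T/d$, $\fn{\mathsf{BB}'}\le C\omega m\sqrt T$, $k=mT$, and
$\beta\le C\sqrt m/d$.
\end{proof}

\begin{prop}\label{prop:rem}
Let Assumption \ref{a:load} hold, let $K\ge1$, and put $\gamma=(n+T)/(dT)$. Let $\mathcal G_K$ be the
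set of pairs $(F,\Xi)$ such that $\Vert\Xi\Vert\le K\sqrt{n+T}$ and the eigenvalues of $F'F/T$ lie in
$[1/M,5M]$. For QML, assume $n\le MT$ and require in addition that
\begin{equation}\label{eq:varcond}
\sum_{i=1}^n\Big\{\Big(\frac1T\sum_{t=1}^T\xi_{it}^2\Big)^{1/2}-[\Gamma_0]_{ii}^{1/2}\Big\}^2\le K^2 .
\end{equation}
There are constants $c_K$ and $C_K$ such that, if $\gamma\le c_K$, then $R=\wh FH^{-1}-F-\Xi W$ is a
well-defined function on $\mathcal G_K$, satisfies $\fn R\le C_K\gamma\sqrt T$, and is
$C_K\gamma$-Lipschitz in the Frobenius norm.
\end{prop}

\begin{proof}
We write $\lesssim$ for inequalities up to constants that may depend on $K$. Put $\nu=\sqrt{n+T}$,
and note that $\gamma\ge1/d$.

\emph{Step 1: equations for the weights.} Let $V$ contain the $r$ leading right singular vectors of
$X\wh\Psi^{-1/2}=F\Lambda_*'+\Xi\wh\Psi^{-1/2}$, where $\Lambda_*=\wh\Psi^{-1/2}\Lambda$. The $r$th
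singular value is at least $c\sqrt{dT}$, and the next one is $\lesssim\nu=\sqrt{\gamma dT}$. The
singular value decomposition then shows that the component of $V$ orthogonal to $\col\Lambda_*$ has
norm $\lesssim\sqrt\gamma$. Hence $\Vert(\Lambda_*'V)^{-1}\Vert\lesssim d^{-1/2}$.

Let $\Upsilon$ be the diagonal matrix of the $r$ leading eigenvalues of
$\wh\Psi^{-1/2}S\wh\Psi^{-1/2}$, all of which exceed one. For QML, maximization over the loadings at
fixed $\wh\Psi$ gives (Lawley and Maxwell, 1971, Chapter 4)
\begin{equation}\label{eq:LM}
\wh\Lambda\wh\Lambda'=\wh\Psi^{1/2}V(\Upsilon-I_r)V'\wh\Psi^{1/2}.
\end{equation}
So for both estimators $\col\wh\Lambda=\col(\wh\Psi^{1/2}V)$. Consequently $G:=\wh FH^{-1}=Xw$, where
$w=\wh\Psi^{-1/2}V(\Lambda_*'V)^{-1}$ satisfies $\Lambda'w=I_r$ and $\Vert w\Vert\lesssim d^{-1/2}$.
The eigenvector equation says that $\col(X'G)=\col(\wh\Psi w)$. Therefore, with
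$E=X-G\Lambda'$ and $L=X'G(G'G)^{-1}$,
\begin{equation}\label{eq:system}
\begin{gathered}
G=F+\Xi w,\qquad E=\Xi-\Xi w\Lambda',\qquad L=\Lambda+E'G(G'G)^{-1},\\
w=Q(\Lambda'Q)^{-1},\qquad Q=\wh\Psi^{-1}L .
\end{gathered}
\end{equation}
The singular values of $G$ are of order $\sqrt T$, and $\Vert E\Vert\lesssim\nu$. So
$\fn{L-\Lambda}\lesssim\nu/\sqrt T=\sqrt{\gamma d}$, and $\Vert(\Lambda'Q)^{-1}\Vert\lesssim1/d$.

\emph{Step 2: differences.} Take two points of $\mathcal G_K$, possibly equal, with a solution of
the estimation problem at each. Let $\Delta$ denote the difference between the two values of a
quantity, and put $z=\fn{\Delta F}+\fn{\Delta\Xi}$. From \eqref{eq:system},
\[
\fn{\Delta G}\lesssim z+\nu\fn{\Delta w},\qquad\fn{\Delta E}\lesssim z+\nu\sqrt d\,\fn{\Delta w},
\]
and hence
\begin{equation}\label{eq:DL}
\fn{\Delta L}\lesssim\frac{\fn{\Delta E}}{\sqrt T}+\frac{\nu\fn{\Delta G}}T
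\lesssim\frac\nu Tz+d\sqrt\gamma\,\fn{\Delta w}.
\end{equation}
We also use the identity
\begin{equation}\label{eq:wid}
w_1-w_2=(I_n-w_2\Lambda')(Q_1-Q_2)(\Lambda'Q_1)^{-1},
\end{equation}
which gives $\fn{\Delta w}\lesssim\fn{\Delta Q}/d$. For PC we have $Q=L$, so
\begin{equation}\label{eq:DQ}
\fn{\Delta Q}\lesssim\frac\nu Tz+d\sqrt\gamma\,\fn{\Delta w},\qquad
\fn{Q-\Psi_0^{-1}\Lambda}\lesssim\frac\nu{\sqrt T}.
\end{equation}

\emph{Step 3: \eqref{eq:DQ} also holds for QML.} Here $\nu\asymp\sqrt T$ and $\gamma\asymp1/d$. In
particular, the rows of $L$ are bounded. Put $\Sigma=\wh\Lambda\wh\Lambda'+\wh\Psi$. By
\eqref{eq:LM}, $\Sigma^{-1}(S-\Sigma)\Sigma^{-1}=\wh\Psi^{-1}(S-\Sigma)\wh\Psi^{-1}$. So the derivative
of the objective in $\sigma_i^2$ has the sign of $[S-\wh\Lambda\wh\Lambda']_{ii}-\wh\sigma_i^2$. With
$P_G$ the projector on $\col G$, \eqref{eq:LM} also gives
\[
S-\wh\Lambda\wh\Lambda'=NN',\qquad
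N=\big[\,E'(I_T-P_G)/\sqrt T,\ \ L(L'\wh\Psi^{-1}L)^{-1/2}\,\big].
\]
By the first-order conditions, $\wh\sigma_i$ is therefore the point of $\mathcal S$ closest to the
norm of the $i$th row of $N$. Hence, for $\wh\sigma=(\wh\sigma_1,\dots,\wh\sigma_n)'$,
\[
\Vert\Delta\wh\sigma\Vert\le\fn{\Delta N}
\lesssim\frac{\fn{\Delta E}+\fn{\Delta G}}{\sqrt T}+\frac{\fn{\Delta L}+\Vert\Delta\wh\sigma\Vert}{\sqrt d}.
\]
For the last term we used that $L'\wh\Psi^{-1}L=L'Q$ has eigenvalues of order $d$, and that
$\fn{\Delta Q}\lesssim\fn{\Delta L}+\Vert\Delta\wh\sigma\Vert$ because $L$ has bounded rows. Since $d$
is large, we get $\Vert\Delta\wh\sigma\Vert\lesssim z/\sqrt T+\sqrt d\,\fn{\Delta w}$. With
\eqref{eq:DL}, this is the first bound in \eqref{eq:DQ}.

The matrix $E'(I_T-P_G)-\Xi'$ has rank at most $2r$ and norm $\lesssim\sqrt T$. So
$\fn{N-[\Xi'/\sqrt T,\,0]}\lesssim1$, and \eqref{eq:varcond} yields
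$\Vert\wh\sigma-\sigma_0\Vert\lesssim1$. This gives the second bound in \eqref{eq:DQ}.

\emph{Step 4: conclusion.} For small $\gamma$, \eqref{eq:wid} and \eqref{eq:DQ} give
$\fn{\Delta w}\lesssim\nu z/(dT)$. Taking $z=0$ shows that $w$ is unique. Using \eqref{eq:wid} with
$w_2=W$ and $Q_2=\Psi_0^{-1}\Lambda$ gives $\fn{w-W}\lesssim\nu/(d\sqrt T)\le\gamma$. Since
$R=\Xi(w-W)$,
\[
\fn R\lesssim\frac{\nu^2}{d\sqrt T}=\gamma\sqrt T,\qquad
\fn{\Delta R}\lesssim\gamma z+\frac{\nu^2}{dT}z\lesssim\gamma z.\qedhere
\]
\end{proof}

\section{Auxiliary lemmata}

Call a density $p=e^{-\phi}$ on a Euclidean space \emph{regular} if $\phi$ is $C^2$ and
$\Vert\nabla^2\phi\Vert\le M$. Products of regular densities are regular.

\begin{lem}\label{lem:ibp}
Let $U$ have a regular density $p=e^{-\phi}$. For all vectors $a$ and matrices $A$, the variables
$a'\nabla p(U)/p(U)$ and $\tr\{A\nabla^2p(U)\}/p(U)$ have mean zero, and their second moments are at
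most $M\Vert a\Vert^2$ and $2M^2\fn A^2$. Moreover,
$\E\exp\{a'\nabla\phi(U)\}\le\exp(M\Vert a\Vert^2/2)$.
\end{lem}

\begin{proof}
Integrating $p(x-a)\ge p(x)\exp\{a'\nabla\phi(x)-M\Vert a\Vert^2/2\}$ gives the last claim. It implies
the claims on $a'\nabla p/p=-a'\nabla\phi$. For a vector field $v$, put
$\mathcal Dv=v'\nabla\phi-\operatorname{div}v$. For smooth compactly supported $v$, integration by
parts gives
\[
\E\,\mathcal Dv=0,\qquad\E(\mathcal Dv)^2=\E\{\tr(\nabla v\,\nabla v)+v'\nabla^2\phi\,v\}.
\]
By cutoff and mollification, both identities extend to Lipschitz $v\in L^2(p)$. We may take $A$
symmetric. Then $\tr(A\nabla^2p)/p=\mathcal D(A\nabla\phi)$, and each of the two terms on the right
has expectation at most $M^2\fn A^2$.
\end{proof}

\begin{lem}\label{lem:linear}
Let $U=(U_0,u_1,\dots,u_N)$ have independent blocks, where the vector $U_0$, possibly absent, has a
regular density, and the scalars $u_l$ satisfy Assumption \ref{a:idio}(b). Let $\mathsf A$ and
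$\mathsf B$ be matrices with $k$ rows, and suppose that the columns of $\mathsf B$ belonging to $U_0$
vanish. Let $\beta$ bound the norms of the columns of $\mathsf B$ that belong to non-Gaussian $u_l$.
If $\mathsf A_s=\mathsf A+s\mathsf B$ satisfies $\mathsf A_s\mathsf A_s'\succeq\alpha^2I_k$ for all
$s\in[0,1]$ and some $\alpha>0$, then
\[
\tv(\mathsf A_1U,\mathsf A_0U)\le
C\Big\{\frac{\fn{\mathsf{BA}'}+\fn{\mathsf{BB}'}}{\alpha^2}+\frac{\beta\sqrt k}\alpha\Big\}.
\]
\end{lem}

The bound involves neither $N$ nor $\fn{\mathsf B}$. In Proposition \ref{prop:lin}(a) with
$\kappa=0$, the latter is of order $\sqrt{T/d}$ and may diverge.

\begin{proof}
It suffices to bound $\frac d{ds}\E f(\mathsf A_sU)$ for smooth compactly supported $f$ with
$|f|\le1$. Fix $s$ and put
\[
h(x)=f(\mathsf A_sx),\qquad\mathsf A^+=\mathsf A_s'(\mathsf A_s\mathsf A_s')^{-1},\qquad
\mathsf P=\mathsf A^+\mathsf A_s,\qquad\mathsf C=\mathsf A^+\mathsf B .
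\]
Then $\mathsf P$ is an orthogonal projector of rank $k$, $\mathsf A_s\mathsf C=\mathsf B$, and
$\nabla^2h=(\nabla^2h)\mathsf P$. Let $c_l$ and $q_l$ be the columns of $\mathsf C$ and $\mathsf P$
belonging to $u_l$. Let $g_l$ be the density of $u_l$ and $\tau_l$ its Stein kernel, so that
$(\tau_lg_l)'(u)=-ug_l(u)$. Integrating by parts in $u_l$,
\begin{align}
\frac d{ds}\E f(\mathsf A_sU)&=\sum_l\E[u_l\,c_l'\nabla h]=\sum_l\E[\tau_l\,c_l'\nabla^2h\,q_l]\nonumber\\
&=\E\tr(\mathsf{CP}\nabla^2h)+\sum_l\E[(\tau_l-1)c_l'\nabla^2h\,q_l].\label{eq:two}
\end{align}
Let $p$ be the density of $U$. After two integrations by parts, the first term equals
$\E[h\tr(\mathsf{CP}\nabla^2p)/p]$. By Lemma \ref{lem:ibp}, its absolute value is at most
\[
\sqrt2M\fn{\mathsf{CP}}=\sqrt2M\fn{\mathsf A^+\mathsf{BA}_s'(\mathsf A^+)'}
\le\sqrt2M\alpha^{-2}(\fn{\mathsf{BA}'}+\fn{\mathsf{BB}'}).
\]

Only non-Gaussian $u_l$ contribute to the last sum in \eqref{eq:two}. Index the blocks by
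$i,j\in\{0,\dots,N\}$. Let $c_{il}$ and $q_{jl}$ be the corresponding subvectors of $c_l$ and $q_l$,
and let $\nabla_i$ be the gradient in block $i$. After two integrations by parts, the sum equals
\[
\E\Big[h\sum_{i,j,l}\Phi_{ijl}\Big],\qquad
\Phi_{ijl}=\frac1p\,(c_{il}'\nabla_i)(q_{jl}'\nabla_j)\{(\tau_l-1)p\}.
\]
Since $p$ is a product, $\Phi_{ijl}$ is a product with one factor for each distinct block in
$\{i,j,l\}$. A block other than $l$ contributes a factor of one of the two types in Lemma
\ref{lem:ibp}. Block $l$ contributes a multiple of $\psi/g_l$, $\psi'/g_l$, or $\psi''/g_l$, where
$\psi=(\tau_l-1)g_l$. With $\ell=-(\log g_l)'$, these three functions are
\[
\tau_l-1,\qquad\ell-u,\qquad\ell'-1-\ell(\ell-u).
\]
Their second moments are at most $C$, by Assumption \ref{a:idio}(b) and the last claim of Lemma
\ref{lem:ibp}. In particular $\psi$, $\psi'$, and $\psi''$ are integrable, which justifies the
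integrations by parts. All three functions have mean zero: the first because $\E\tau_l=\E u_l^2=1$,
and the others because $\int\psi'=\int\psi''=0$.

Thus $\Phi_{ijl}$ is a product of independent zero-mean factors, and
$\E\Phi_{ijl}^2\le C\Vert c_{il}\Vert^2\Vert q_{jl}\Vert^2$. Two such terms are orthogonal unless their
sets $\{i,j,l\}$ coincide, and each set arises from at most six triples. With $l$ running over the
non-Gaussian coordinates,
\[
\E\Big(\sum_{i,j,l}\Phi_{ijl}\Big)^2\le C\sum_l\Vert c_l\Vert^2\Vert q_l\Vert^2
\le C\alpha^{-2}\beta^2\fn{\mathsf P}^2=C\alpha^{-2}\beta^2k .
\]
Since $|h|\le1$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

The last lemma adapts the entropy computation used for transportation inequalities (Talagrand, 1996).

\begin{lem}\label{lem:shift}
Let $U$ have a regular density $e^{-\phi}$ on $\mathbb R^N$. Let $v:\mathbb R^N\to\mathbb R^N$ be
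bounded in norm by $a$, be $b$-Lipschitz with $b\le1/2$, and take its values in a subspace of
dimension $k$. Then $\tv(U+v(U),U)\le\sqrt M\,a+\sqrt k\,b$.
\end{lem}

\begin{proof}
The map $x\mapsto x+v(x)$ is a bi-Lipschitz bijection. By change of variables, the Kullback--Leibler
divergence of the law of $U+v(U)$ from that of $U$ is
\[
\E\big[\phi(U+v)-\phi(U)-\log\det(I+\nabla v)\big].
\]
Regularity gives $\phi(U+v)-\phi(U)\le v'\nabla\phi+Ma^2/2$. The series for the logarithm gives
$|\log\det(I+\nabla v)-\operatorname{div}v|\le\fn{\nabla v}^2\le kb^2$ almost everywhere. Since
$\E[v'\nabla\phi-\operatorname{div}v]=0$, the divergence is at most $Ma^2/2+kb^2$. Pinsker's
inequality completes the proof.
\end{proof}

\end{document}
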